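# Compressed Sensing With Prior Information: Efficient Decoding at the Information-Theoretic Limit in the Sparse Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse vector is observed through $M$ linear measurements in Gaussian noise. Its entries are non-zero independently, with arbitrary probabilities that only the decoder knows. We find the smallest $M$, to first order, over all decoders and all matrices with unit-power columns. We attain it in polynomial time, with a matrix drawn without knowledge of the prior and a decoder that does not know the non-zero values. This holds under a non-degeneracy condition, when the entropy of the support dominates both its expected size and the largest single surprisal by a fixed power of the log-SNR. A second construction covers higher SNR, up to an additive term of the order of the sparsity plus the log-dimension. For i.i.d. Gaussian matrices, the same decoder has a threshold that is not determined by the entropy and can be smaller than it by an unbounded factor. For regular group priors, we prove a matching lower bound for low-degree estimators.**

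***Index Terms*—Compressed sensing, information-theoretic bounds, iterative thresholding, low-degree estimators, prior information, spatial coupling, support recovery.**

## I. Introduction

In compressed sensing, a sparse vector $\mathbf x\in\mathbb R^N$ is reconstructed from
$$\mathbf y=\mathbf A\mathbf x+\mathbf n,\tag{1}$$
where $\mathbf A$ has $M$ rows and $\mathbf n$ is noise. The decoder often knows that some entries are more likely to be active than others. Such knowledge may come from an earlier frame or a neighboring sensor, in which case it is not available when the matrix is built.

Scarlett, Evans and Dey [1] modeled this knowledge by independent support probabilities. Let $\overline K$ be the expected support size and $N\overline H$ the entropy of the support. For i.i.d. Gaussian matrices, they showed that $O(\overline K+N\overline H)$ measurements suffice for an exhaustive search, and that about $2N\overline H/\log(1+\mathrm{SNR})$ are necessary. They also proposed tractable weighted decoders, whose simulated performance was roughly a function of $M/(c+N\overline H)$.

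That work leaves three questions. What is the true limit? Can it be reached efficiently when only the decoder has the prior? Is entropy the quantity that governs tractable decoding? We address all three in the sparse regime.

### A. Notation

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. A set in a subscript selects entries or columns. Inequalities between vectors hold entrywise. All parameters may depend on $N$, limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one.

### B. Problem Statement

Following [1], let $x_i=g_is_i$. The gains $g_i\ne0$ are deterministic, and the $s_i$ are independent Bernoulli variables with means $p_i\in(0,1)$. The noise entries are i.i.d. $\mathrm N(0,\sigma^2)$ with $\sigma>0$. No group structure is assumed except in Theorem 5.

A random matrix is *admissible* if it is independent of $(\mathbf s,\mathbf n)$ and every column satisfies $\mathbb E\|\mathbf a_i\|^2\le M$. A decoder is *accurate* if $\|\widehat{\mathbf x}-\mathbf x\|^2/\sigma^2\to0$ in probability. It is *exact* if it finds the support w.h.p.

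Our decoder knows $\mathbf p$, the matrix, and the variances with which the matrix was drawn. For exact recovery it also knows $\mu_{\min}$. Our lower bounds allow the decoder to know $\mathbf g$ and $\sigma$ as well.

**TABLE I. Summary of Definitions**

| Symbol | Meaning |
|---|---|
| $\mathcal I,\ K,\ \overline K$ | Support, its size, and $\sum_ip_i$ |
| $L_i,\ L(F),\ L_{\max}$ | Surprisal $\log(1/p_i)$, its sum over $F$, and its maximum |
| $t_i,\ t_{\min},\ t_{\max}$ | Difficulty $L_i/g_i^2$ and its extreme values |
| $H$ | $\sum_ip_iL_i$, so that $H\le N\overline H\le H+\overline K$ |
| $\mathrm{SNR}$ | $\sum_ip_ig_i^2/\sigma^2$ |
| $\mu_{\min},\ \mu_{\max}$ | Smallest and largest magnitude of a gain |

### C. Contributions and Previous Work

*1) Contributions:*

- Under conditions (A) and (C) below, an explicit quantity $M_{\rm IT}$ is the limit for accurate recovery over all admissible matrices and all decoders. To first order, nothing is lost by requiring polynomial time, hiding the prior from the encoder, and hiding the gains from the decoder (Theorems 1 and 2). Under the further condition (D), the same holds for exact recovery.
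- At high SNR, random column scaling attains the entropy bound of [1] efficiently, up to an additive $O(\overline K+\log N)$ (Theorem 3 and Section II-C).
- With i.i.d. matrices and under condition (B), our decoder succeeds above a second quantity $M_{\rm iid}$ (Theorem 4). For regular group priors, low-degree estimators fail below it (Theorem 5). For some priors $M_{\rm iid}\sim M_{\rm IT}$, while group-weighted Basis Pursuit needs $\log\log N$ times as many measurements.

*2) Previous Work on Information-Theoretic Limits:* For uniform supports, conditions of multiple-access type appear in [2], [3], and a sharp transition is proved in [4]. Jalal *et al.* [5] treat arbitrary priors by posterior sampling, with a gap of order $\log(1+\mathrm{SNR})$ and no general efficiency guarantee.

*3) Previous Work on Exploiting Prior Information:* Optimal weights for $\ell_1$ minimization are studied in [6], [7]. Power allocation by an encoder that knows the prior is studied in [8].

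*4) Sources of the Methods:* Spatial coupling reaches information-theoretic limits for i.i.d. signals of linear sparsity [9], [10] and for sparse superposition codes [11]. Its universality over multiple-access channels was observed in [12]. Our summation argument adapts the shift argument of [13], and our column scaling adapts the power allocations of [14], [15].

The decoder is a form of iterative hard thresholding [16] with decreasing thresholds [17], followed by a final step as in [18]. The closest recursion we know is Takeuchi's state evolution for uniform supports of sublinear size [19]. Our analysis is non-asymptotic, and covers an arbitrary prior, signal and block variance profile.

Low-degree bounds for *detection* in sparse regression appear in [20], [21]. Our bound for estimation builds on the cumulant method of Schramm and Wein [22] and on Kunisky's coordinate degree [23]. Sharp estimation bounds for the spiked Wigner model are given in [24].

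### D. Paper Organization

Section II states and discusses the results. Section III analyzes the decoder, and Section IV proves Theorems 1–4. Section V concludes, and the Appendix proves Theorem 5.

## II. Main Results

### A. Two Thresholds

The entropy and energy of the entries of difficulty at least $t$ are
$$H(t)=\sum_{i:t_i\ge t}p_iL_i,\qquad E(t)=\sum_{i:t_i\ge t}p_ig_i^2.\tag{2}$$
Define
$$M_{\rm IT}=\max_{t\le t_{\max}}\frac{2H(t)}{\log(1+E(t)/\sigma^2)},\tag{3}$$
$$M_{\rm iid}=\max_{t\le t_{\max}}2t\,\bigl(\sigma^2+E(t)\bigr).\tag{4}$$
Taking $t=0$ and $t=t_{\max}$ in (3) gives $M_{\rm IT}\ge2H/\log(1+\mathrm{SNR})$ and $M_{\rm IT}\ge2\sigma^2t_{\max}$.

Let $\Gamma\ge\log(e+\mathrm{SNR})$ be a bound known to the designer of the matrix. We use the following conditions.

- **(A)** $\Gamma^6(1+\overline K+L_{\max})=o(H)$.
- **(B)** $1+\overline K=o(M)$ and $\sum_ip_iL_i^2=o(M^2)$.
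- **(C)** The maximum in (3) is attained at a level with $E(t)=\Omega(\sigma^2)$.
- **(D)** $(1+\sigma^2/\mu_{\min}^2)\log N=o(M)$.

Since $M_{\rm IT}\ge2H/\Gamma$, condition (A) implies that every $M\ge M_{\rm IT}$ satisfies
$$\Gamma^5(1+\overline K)=o(M),\qquad\Gamma^4\sum_ip_iL_i^2=o(M^2),\tag{5}$$
and hence (B).

### B. Statement of Main Results

In each theorem, $\epsilon\in(0,1)$ is fixed.

***Theorem 1 (Sufficient Conditions):*** There is an admissible matrix ensemble, depending only on $N,M,\Gamma$ and $\epsilon$, with the following property. For every sequence $(\mathbf p,\mathbf g,\sigma)$ satisfying (A), Algorithm 1 is accurate in polynomial time whenever $M\ge(1+\epsilon)M_{\rm IT}$. If (D) also holds, then $\epsilon M$ further i.i.d. rows and one thresholding step give exact recovery.

*Proof:* See Section IV-A. ∎

***Theorem 2 (Necessary Conditions):*** Assume (C), and assume (B) with $M_{\rm IT}$ in place of $M$. If any decoder is accurate or exact with any admissible matrix, then $M\ge(1-o(1))M_{\rm IT}$. The matrix may depend on $(\mathbf p,\mathbf g,\sigma)$.

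*Proof:* See Section IV-B. ∎

Under (A) and (C), these theorems give an analog of Slepian–Wolf coding with an efficient decoder: prior information at the decoder alone is as useful as prior information at both ends.

***Theorem 3 (High SNR):*** There is a constant $C_\epsilon$ for which the following holds. Suppose that
$$\Gamma'=\log\frac{M\mu_{\min}^2}{C_\epsilon\sigma^2\log N}\ge1,\qquad M\ge(1+\epsilon)\frac{2H}{\Gamma'}+C_\epsilon(\overline K+\log N),$$
and $\sum_ip_iL_i^2=o(M^2)$. Then exact recovery is possible in time polynomial in $M$, $N$ and $\log(2+\mathrm{SNR})$, using an admissible matrix whose law depends only on $N,M$ and $\Gamma'$.

*Proof:* See Section IV-C. ∎

We now turn to the i.i.d. $\mathrm N(0,1)$ matrix of [1]. Let $E_*(M)=E(t_*)$, where $t_*$ is the smallest difficulty $t_i$ with $2t_i(\sigma^2+E(t_i))\ge M$. If $M>M_{\rm iid}$ there is no such difficulty, and we set $E_*(M)=0$.

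***Theorem 4 (I.I.D. Matrices, Sufficient Conditions):*** Under (B), Algorithm 1 satisfies w.h.p.
$$\sigma^2+\|\widehat{\mathbf x}-\mathbf x\|^2\le(1+\epsilon)\bigl(\sigma^2+E_*((1-\epsilon)M)\bigr).$$
If $M\ge(1+\epsilon)M_{\rm iid}$, it is accurate, and under (D) a further $\epsilon M$ rows give exact recovery.

*Proof:* See Section IV-D. ∎

***Definition 1:*** An estimator has *column degree* $D$ if each of its entries is a finite sum of square-integrable functions, each depending on $\mathbf y$ and on at most $D$ columns of $\mathbf A$.

This class contains all polynomials of degree $D$ in $(\mathbf A,\mathbf y)$, as well as exhaustive sums over sets of $D$ columns.

***Definition 2:*** Let $Z\to\infty$. A set of indices is *$Z$-regular* if it splits into groups on which $p_i$ and $|g_i|$ are constant, such that:

- each group has $p_i\le1/Z$ and at least $Z$ non-zero entries on average;
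- over the set, $\max L_i$ and $\max|g_i|/\min|g_i|$ are $Z^{o(1)}$.

***Theorem 5 (I.I.D. Matrices, Low-Degree Converse):*** Suppose that $\mathcal H=\{i:t_i\ge t\}$ is non-empty and $Z$-regular, and that $M\le(1-\epsilon)\,2t(\sigma^2+E(t))$. Then every estimator $\mathbf f$ of column degree at most $Z^{\epsilon/200}$ satisfies
$$\mathbb E\|\mathbf f_{\mathcal H}-\mathbf x_{\mathcal H}\|^2\ge(1-o(1))E(t).$$

*Proof:* See the Appendix. ∎

Such estimators do no better on $\mathcal H$ than the zero vector. When the relevant set is regular, their error is at least $(1-o(1))E_*(M/(1-\epsilon))$, so the same curve appears in Theorems 4 and 5.

### C. Discussion

*1) The Assumptions:* At bounded SNR, (A) says that the mean surprisal $H/\overline K$ diverges and that no single surprisal is comparable to $H$.

Condition (C) prevents a negligible set of entries from setting the threshold. It holds if the most difficult entries have total energy $\Omega(\sigma^2)$. It also holds if $M_{\rm IT}$ satisfies (D) and $L_{\max}=O(\log N)$. Indeed, with $z=E(t)/\sigma^2$ at the maximizer, $M_{\rm IT}\le2\sigma^2t_{\max}z/\log(1+z)$, which then forces $z\to\infty$.

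*2) The Gap in [1]:* Consider the example of [1, Sec. II-C], with unit gains and $\sigma=1$. Here $\overline K=\log N$, a group of $\overline K$ entries is almost entirely active, and on average $h=o(\overline K)$ non-zeros lie elsewhere. If $h/(\log\overline K)^6\to\infty$, then (A), (C) and (D) hold, and the threshold for exact recovery is
$$M_{\rm IT}\sim\frac{2h\log N}{\log h}.$$
The sufficient condition of [1] has order $h\log N$, and its necessary condition has order $h\log N/\log\overline K$. For $h=(\log\overline K)^7$, neither is the order of this threshold.

Next, assume as in [1, Thm. 2] that $\sigma$ is fixed and $N\overline H\mu_{\min}^4/\log N\to\infty$. Suppose also that $\overline K\ge\log^3N$. Then $\mu_{\min}^2=\omega(\overline K^{-1/2})$, so $\Gamma'\ge\frac16\log\overline K$ for $M\ge\overline K$. Also $\sum_ip_iL_i^2=O(\overline K\log^2N)$. Theorem 3 therefore gives efficient exact recovery from $O(\overline K+N\overline H/\log\overline K)$ measurements. This is the order of the necessary condition in [1], reached here with rescaled columns.

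If instead $\mathrm{SNR}=(\log N)^{\omega(1)}$ and $\mu_{\max}/\mu_{\min}$ is polylogarithmic, then $\Gamma'\ge(1-o(1))\log\mathrm{SNR}$. The leading term of Theorem 3 then has the constant of the entropy bound.

*3) Entropy and Tractable Decoding:* The entropy $H=\int_0^\infty E(t)\,dt$ is the area under the curve $E$. Apart from the noise term, $M_{\rm iid}/2$ is the area of the *largest rectangle* under that curve. Consequently
$$\frac{2H}{1+\log(t_{\max}/t_{\min})}\le M_{\rm iid}\le2H+2\sigma^2t_{\max}.$$
The upper bound is attained when $g_i^2\propto L_i$. Entropy thus describes the least favorable gains.

For other gains it can be far too large. Take unit gains, $\Lambda=e^{n_1}$ and $n_0=\lceil\log^7n_1\rceil$, with $n_1\to\infty$. For each integer $n\in[n_0,n_1]$, take $\lceil\Lambda e^n/n^2\rceil$ entries of probability $e^{-n}$, and let $\sigma^2=\Lambda/(n_1\log n_1)$. Direct summation gives
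$$M_{\rm iid}\sim2\Lambda,\qquad H\sim\Lambda\log\log N,\qquad\log(1+\mathrm{SNR})\sim\log\log N,$$
and all four conditions hold at $M=2\Lambda$. Theorems 2 and 4 give
$$M_{\rm iid}\sim M_{\rm IT}\sim\frac{2N\overline H}{\log\log N}.$$
For this prior, efficient exact recovery is optimal with the plain i.i.d. matrix. A single group with the same $\overline K$ and $H$ has $M_{\rm iid}\ge2H$.

In this example, Basis Pursuit with any weights that are constant on groups needs $(2-o(1))N\overline H$ measurements, even without noise. This includes the log-weighted version in [1]. To see this, note that its descent cone contains the product of the $\ell_1$ descent cones of the groups. By [25, Prop. 4.5], a group with $k$ non-zeros among $n$ entries contributes statistical dimension $(2+o(1))k\log(n/k)+O(\sqrt{n/k})$. Dimensions add over products, and recovery fails w.h.p. when $M$ is $\omega(\sqrt N)$ below the total [25, Thm. II].

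*4) Limitations:* Theorem 5 is evidence of hardness, not a bound on all polynomial-time algorithms, and we do not claim that Algorithm 1 has low degree. The constants in our proofs are far from practical values. The per-column power constraint matters, since an informed encoder may gain by moving power between columns [8].

## III. The Decoder

Divide the rows into $R$ blocks of $m=M/R$ rows each. In the block $\mathbf A_r$, the entries of column $i$ are independent $\mathrm N(0,W_{ri})$ variables, where $\sum_rW_{ri}=R$. The i.i.d. matrix has $R=1$.

**Algorithm 1: Prior-Weighted Iterative Thresholding**

*Inputs:* $\mathbf A,\mathbf y,\mathbf p$, the variances $W_{ri}$, and $\delta>0$.

1) Set $\widehat{\mathbf x}=\mathbf 0$, $v_r=\|\mathbf y_r\|^2/m$ and $\theta_i^2=(1+\delta)(2L_i+R/\delta)$.
2) Repeat:
   - a) Set $\lambda_i=m\sum_rW_{ri}/v_r$.
   - b) Set $b_i=\widehat x_i+\lambda_i^{-1}\sum_rv_r^{-1}[\mathbf A_r^T(\mathbf y_r-\mathbf A_r\widehat{\mathbf x})]_i$.
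   - c) Set $\widehat x_i=b_i$ if $\sqrt{\lambda_i}\,|b_i|>(1+3\delta)\theta_i$, and $\widehat x_i=0$ otherwise.
   - d) Replace $v_r$ by $\max\{v_r/2,\ \|\mathbf y_r-\mathbf A_r\widehat{\mathbf x}\|^2/m\}$.

For a fixed $\mathbf x$ and a positive vector $V\in\mathbb R^R$, define
$$\mathcal T_M(V)_r=\sigma^2+\sum_iW_{ri}x_i^2\,\mathbf 1\Bigl\{x_i^2\,\frac MR\sum_{r'}\frac{W_{r'i}}{V_{r'}}\le2L_i\Bigr\}.\tag{6}$$
This map is monotone and takes finitely many values. It therefore has a largest fixed point $V^*(M)$, which dominates every $V$ with $V\le\mathcal T_M(V)$. Also $\mathcal T_M(cV)=\mathcal T_{M/c}(V)$.

***Proposition 1:*** Fix any $\mathbf x$, any $\mathbf p$ and $\epsilon\in(0,1)$. Put $\delta=\epsilon/1000$ and $\eta=\delta^6/(16R^2)$, and assume $K+\overline K+1\le\eta m$. With probability at least $1-(2R+1)e^{-\eta m}$, all iterates after the first $2R\delta^{-1}\log(4+4R\|\mathbf x\|^2/\sigma^2)$ satisfy
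$$\sigma^2+\|\widehat{\mathbf x}-\mathbf x\|^2\le\frac{1+\epsilon}R\sum_rV_r^*\bigl((1-\epsilon)M\bigr).$$

*Proof:* Treat the noise as a column with index $0$. Write $\mathbf A_r=\sqrt m\,\Phi_r\,\mathrm{diag}(\sqrt{W_{ri}})$ on the columns $1,\dots,N$, and let $\mathbf n_r/(\sigma\sqrt m)$ be column $0$ of $\Phi_r$. The entries of $\Phi_r$ are i.i.d. $\mathrm N(0,1/m)$.

Let $\mathcal I_0=\mathcal I\cup\{0\}$, and let $\Pi_r$ project onto the span of $(\Phi_r)_{\mathcal I_0}$. Put
$$\omega(F)^2=\frac1m\sum_{i\in F}\theta_i^2,\qquad\beta=\frac{\delta^2}{\sqrt R}.$$

*Step 1: A good event.* With the stated probability, the following hold for every $F\subseteq\{1,\dots,N\}\setminus\mathcal I$ and every $r$:
$$\bigl|\,\|\Phi_r\mathbf u\|-\|\mathbf u\|\,\bigr|\le(\omega(F)+\delta\beta)\|\mathbf u\|\quad\text{if }\mathrm{supp}(\mathbf u)\subseteq\mathcal I_0\cup F,\tag{7}$$
$$\Bigl(\sum_r\|\Pi_r(\Phi_r)_F\|^2\Bigr)^{1/2}\le\omega(F)+\delta\beta.\tag{8}$$

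We use two standard facts [26]. A standard Gaussian $m\times k$ matrix has expected norm at most $\sqrt m+\sqrt k$, and its $k$ singular values lie in $\sqrt m\pm(\sqrt k+a)$ except with probability $2e^{-a^2/2}$. A 1-Lipschitz function of a standard Gaussian vector has variance at most one, and exceeds its mean by $a$ with probability at most $e^{-a^2/2}$.

Given the columns in $\mathcal I_0$, the left side of (8) times $\sqrt m$ is such a function. Its mean is at most $\sqrt R(\sqrt{|F|}+\sqrt{K+1}+1)$. Take $a^2/2=L(F)+\overline K+\eta m$ in both facts. The union bound gives the stated probability, because
$$\sum_Fe^{-L(F)}\le\prod_i(1+p_i)\le e^{\overline K}.\tag{9}$$
Finally, $\sqrt{R|F|}+\sqrt{2L(F)}\le\sqrt m\,\omega(F)$, and the remaining terms total at most $4\sqrt{R\eta m}=\delta\beta\sqrt m$. The rest of the proof is deterministic.

*Step 2: Normalization.* At the start of an iteration, define $\Delta_r$ by
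$$\Delta_{r0}=\sigma/\sqrt{v_r},\qquad\Delta_{ri}=\sqrt{W_{ri}/v_r}\,(x_i-\widehat x_i).$$
The choice of $v_r$ gives $\|\Phi_r\Delta_r\|\le1$. Let
$$\mathbf z_r=(\Phi_r^T\Phi_r-\mathbf I)\Delta_r,\qquad\pi_{ri}=\frac{mW_{ri}}{v_r\lambda_i},$$
so that $\sum_r\pi_{ri}=1$. Substitution in step 2b) gives
$$u_i:=\sqrt{\lambda_i/m}\,(b_i-x_i)=\sum_r\sqrt{\pi_{ri}}\,z_{ri},\qquad\text{so}\quad u_i^2\le\sum_rz_{ri}^2.\tag{10}$$
Moreover, $W_{ri}/v_r\le\lambda_i/m$.

*Step 3: False positives.* Let $F=\mathrm{supp}(\widehat{\mathbf x})\setminus\mathcal I$. We show by induction that
$$\omega(F)\le\beta,\qquad\|(\Delta_r)_F\|\le3\beta\ \text{ for all }r.\tag{11}$$
Initially $F$ is empty. Assume (11), and let $F'$ be the next set of false positives. Then
$$(\mathbf z_r)_{F'}=(\Phi_r)_{F'}^T(\Phi_r)_{\mathcal I_0}(\Delta_r)_{\mathcal I_0}+(\Phi_r^T\Phi_r-\mathbf I)_{F',F}\,(\Delta_r)_F.$$
By (7), $\|(\Phi_r)_{\mathcal I_0}(\Delta_r)_{\mathcal I_0}\|\le1+6\beta$.

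Put $a=\omega(F')+2\beta$. By (7), the submatrix in the second term has norm at most $3a$ if $a\le1$, and at most $2(1+a)+1\le5a$ otherwise. Hence (8) and (10) give
$$\|\mathbf u_{F'}\|\le(1+6\beta)(\omega(F')+\delta\beta)+15\sqrt R\,\beta a\le(1+\delta)\omega(F')+2\delta\beta.$$
Step 2c) gives $\|\mathbf u_{F'}\|\ge(1+3\delta)\omega(F')$. Therefore $\omega(F')\le\beta$ and $\|\mathbf u_{F'}\|\le2\beta$. Since $v_r$ falls by at most a factor of two, (11) holds at the next iteration.

*Step 4: The true support.* By (7) and (11),
$$\|\Delta_r\|\le(1-2\beta)^{-1}\le2.\tag{12}$$
Thus $\|(\mathbf z_r)_{\mathcal I}\|\le12\beta$ and $\|\mathbf u_{\mathcal I}\|\le12\delta^2$. Put $u_i'=|u_i|+2\sqrt{R/(\delta m)}$, so that $\|\mathbf u'_{\mathcal I}\|\le13\delta^2$.

An index $i\in\mathcal I$ that is kept has normalized error $|u_i|$. An index that is discarded satisfies
$$\sqrt{\lambda_i/m}\,|x_i|\le(1+4\delta)\sqrt{2L_i/m}+u_i'.$$
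So either $\lambda_ix_i^2\le(1+5\delta)^2\,2L_i$, or its normalized error is at most $2u_i'/\delta$. Summing these cases and the false positives, the new estimate satisfies
$$\sigma^2+\sum_iW_{ri}(x_i-\widehat x_i)^2\le\mathcal T_M\bigl((1+5\delta)^2v\bigr)_r+700\,\delta^2v_r.$$
By (7), the new vector $v$ is then at most
$$\mathcal F(v)=\max\bigl\{v/2,\ (1+\delta)\mathcal T_M((1+5\delta)^2v)+\delta v\bigr\}.$$

*Step 5: Convergence.* Iterate the monotone map $\mathcal F$ from the constant vector $4(\sigma^2+R\|\mathbf x\|^2)$. The resulting sequence $\bar v$ is non-increasing, is at least $\sigma^2$, and dominates the algorithm's $v$.

Within the stated number of iterations there is a step at which no entry falls by more than a factor $1+\delta$. At that step $\bar v\le(1+\delta)\mathcal F(\bar v)$. Hence $V=\bar v/(1+4\delta)$ satisfies
$$V\le\mathcal T_M((1+15\delta)V)\le\mathcal T_{(1-\epsilon)M}(V).$$
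From then on, $v\le(1+4\delta)V^*((1-\epsilon)M)$. Multiplying the square of (12) by $v_r$ and averaging over $r$ completes the proof. ∎

## IV. Proofs of Theorems 1–4

We first record two lemmas.

***Lemma 1:*** Let $X_i\ge0$ be independent with $\Pr(X_i\ne0)\le q_i$, and let $\Psi(u)=\sum_iX_i\mathbf 1\{X_i\le uL_i\}$. For $\delta\in(0,1)$ and $\xi>0$,
$$\Pr\bigl(\exists u>0:\Psi(u)>\mathbb E\Psi((1+\delta)u)+\xi u\bigr)\le\frac8{\delta\xi^2}\sum_iq_iL_i^2.$$

*Proof:* By monotonicity, it suffices that $\Psi(u)\le\mathbb E\Psi(u)+\xi u/2$ at all integer powers $u$ of $1+\delta$. By Chebyshev's inequality, this fails with probability at most
$$\frac4{\xi^2}\sum_i\mathbb E\Bigl[X_i^2\sum_{u\ge X_i/L_i}u^{-2};\ X_i\ne0\Bigr].$$
The inner geometric sum is at most $2L_i^2/(\delta X_i^2)$. ∎

***Lemma 2:*** Suppose that $\sigma^2+\|\widehat{\mathbf x}-\mathbf x\|^2\le V$. Given $M_1\ge\log N$ fresh i.i.d. rows $(\mathbf A',\mathbf y')$, the vector $\widehat{\mathbf x}+\mathbf A'^T(\mathbf y'-\mathbf A'\widehat{\mathbf x})/M_1$ is w.h.p. within $O(\sqrt{V\log N/M_1})$ of $\mathbf x$ in every entry.

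*Proof:* Each error is an average of $M_1$ independent centered variables of sub-exponential norm $O(\sqrt V)$. Apply Bernstein's inequality and the union bound. ∎

Under (D), thresholding this vector at $\mu_{\min}/2$ proves the claims about exact recovery in Theorems 1 and 4.

### A. Proof of Theorem 1

*The ensemble.* Let $\delta=\epsilon/20$, and set
$$J=\Bigl\lceil\frac{2\Gamma}{\log(1+\delta)}\Bigr\rceil,\qquad C=\lceil J/\delta\rceil,\qquad R=C+J-1.$$
Then $R\le(1+\delta)C$ and $R=O(\Gamma)$. We take $M$ to be a multiple of $R$, at a cost of $o(M)$ rows.

Let $w_j$ be proportional to $(1+\delta)^j$ for $0\le j<J$, with sum one, and let $w_j=0$ otherwise. The choice of $J$ gives $w_0\,\mathrm{SNR}\le\delta$. Give each column an independent uniform class $c(i)\in\{1,\dots,C\}$, and put
$$W_{ri}=R\,w_{r-c(i)}.$$
This ensemble is admissible and does not involve the prior.

Apply Proposition 1 conditionally on $\mathbf x$ and the classes, with any fixed accuracy $\epsilon'\le\delta$. By (5) and Markov's inequality, its hypothesis holds w.h.p., its failure probability vanishes, and its iteration count is polynomial. Let $M'=(1-\epsilon')M$ and $V=V^*(M')$.

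We show that w.h.p. $V_r=\sigma^2$ for all $r$. This gives an error of at most $\epsilon'\sigma^2$, and letting $\epsilon'\to0$ sufficiently slowly gives accuracy.

*Averaging within classes.* Apply Lemma 1 to each class $c$, with $X_i=x_i^2\mathbf 1\{c(i)=c\}$ and $\xi=\delta M/(4R^2)$. Here $\mathbb E\Psi(u)=E(1/u)/C$. The total failure probability is $O(R^4\sum_ip_iL_i^2/M^2)$, which vanishes by (5).

In (6), class $c$ uses $u=2/\lambda_c$, where $\lambda_c=M'\sum_jw_j/V_{c+j}$. Since $\lambda_c\ge M'w_{r-c}/V_r$, the terms $\xi u$ contribute at most $2\xi R^2V_r/M'\le\delta V_r$ to row block $r$. Therefore
$$(1-\delta)V_r\le\sigma^2+\frac RC\sum_{c=1}^Cw_{r-c}E(\tau_c),\qquad\tau_c=\frac{\lambda_c}{2(1+\delta)}.\tag{13}$$

*Excluding a stalled decoder.* Put $e_c=0$ for $c\le0$. For $c\ge1$, let $e_c$ be the maximum of $E(\tau_{c'})$ over $1\le c'\le\min\{c,C\}$. For all integers $r$, define
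$$U_r=\sigma^2+\sum_jw_je_{r-j}.$$
This sequence increases from $\sigma^2$ to $\sigma^2+e_C$. By (13), $V_r\le\frac{1+\delta}{1-\delta}U_r$.

The geometric weights give $U_r-\sigma^2\le w_0e_r+(1+\delta)(U_{r-1}-\sigma^2)$. As $w_0e_r\le\delta\sigma^2$, it follows that
$$U_r\le(1+2\delta)U_{r-1}.\tag{14}$$

Suppose that $e_C>0$. At each $c$ with $e_c>e_{c-1}$ we have $e_c=E(\tau_c)$. The indices that enter the sum $E$ at this jump all have $t_i\ge\tau_c$, so their entropy is at least $\tau_c(e_c-e_{c-1})$.

Let $\tau$ be the value of $\tau_c$ at the last jump, so that $E(\tau)=e_C$. Summing over the jumps,
$$\begin{aligned}2H(\tau)&\ge\sum_c2\tau_c(e_c-e_{c-1})\\&\ge\frac{(1-\delta)M'}{(1+\delta)^2}\sum_c(e_c-e_{c-1})\sum_j\frac{w_j}{U_{c+j}}\\&=\frac{(1-\delta)M'}{(1+\delta)^2}\sum_r\frac{U_r-U_{r-1}}{U_r}\\&\ge(1-6\delta)M\log\Bigl(1+\frac{E(\tau)}{\sigma^2}\Bigr).\end{aligned}$$
The last step uses (14) and $z\ge\log(1+z)$. Since $(1-6\delta)(1+\epsilon)>1$, this contradicts (3).

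Hence $e_C=0$, so $\lambda_c>2t_{\max}$ for every class. No non-zero entry then contributes to the sum in (6), and $V_r=\sigma^2$. ∎

### B. Proof of Theorem 2

Let $t$ be the level in (C), and let $\mathcal H=\{i:t_i\ge t\}$. Then $H(t)=\Omega(M_{\rm IT})$.

An accurate decoder has squared error at most $\eta\sigma^2$ with probability at least $1-\eta$, for some $\eta\to0$. Round each $\widehat x_i$ to the nearer of $0$ and $g_i$, obtaining $\widehat{\mathbf s}$. On the success event, the set $F$ of incorrect entries satisfies
$$L(F)\le t_{\max}\sum_{i\in F}g_i^2\le4\eta\sigma^2t_{\max}\le2\eta M_{\rm IT}.$$
The same bound holds trivially for an exact decoder. By (9), at most $\exp(2\eta M_{\rm IT}+\overline K)$ sets satisfy it.

Let $Y$ be minus the logarithm of the probability of the realized $\mathbf s_{\mathcal H}$. Its mean lies in $[H(t),H(t)+\overline K]$, and its variance is at most $2\sum_ip_iL_i^2+2\overline K$. Condition on the success indicator. The failure event contributes at most $\mathbb E[Y;\text{failure}]$ to the conditional entropy. The entropy of $\mathbf s_{\mathcal H}$ given $\widehat{\mathbf s}$ is thus at most
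$$\log2+2\eta M_{\rm IT}+\overline K+\sqrt{\eta\,\mathbb EY^2}=o(H(t)).$$

Given $\mathbf A$ and $\mathbf s_{\mathcal H^c}$, the variance of $y_k$ is at most $\sigma^2+\sum_{i\in\mathcal H}p_ig_i^2a_{ki}^2$. The Gaussian entropy bound, Jensen's inequality and admissibility now give
$$(1-o(1))H(t)\le I(\mathbf s_{\mathcal H};\mathbf y\mid\mathbf A,\mathbf s_{\mathcal H^c})\le\frac M2\log\Bigl(1+\frac{E(t)}{\sigma^2}\Bigr).\qquad∎$$

### C. Proof of Theorem 3

Multiply column $i$ of an i.i.d. matrix by $\sqrt{P_i}$. The $P_i$ are independent, with density $1/(\Gamma'P)$ on $[P_0,P_0e^{\Gamma'}]$, where $P_0=\Gamma'/(e^{\Gamma'}-1)$. Then
$$\mathbb EP_i=1,\qquad P_i\ge e^{-\Gamma'},\qquad\mathbb E[P_i;P_i\le a]\le a/\Gamma'.$$
The observations are those of an i.i.d. matrix applied to $x_i'=\sqrt{P_i}\,x_i$.

Let $\delta=\epsilon/30$ and set aside $\lceil\delta M\rceil$ rows. Apply Proposition 1 to $\mathbf x'$ on the remaining rows, with $R=1$ and accuracy $\delta$. For large $C_\epsilon$, its hypothesis holds w.h.p. by a Chernoff bound on $K$. The resulting fixed point satisfies $V=\sigma^2+\Psi(2V/M')$, where $M'\ge(1-3\delta)M$ and $\Psi$ is formed from $X_i=x_i'^2$.

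Now $\mathbb E\Psi(u)\le uH/\Gamma'$. Lemma 1 with $\xi=\delta M/4$ gives w.h.p.
$$V\le\sigma^2+\Bigl(\frac{2(1+\delta)H}{\Gamma'M'}+\delta\Bigr)V\le\sigma^2+(1-\epsilon/4)V.$$
So $V\le4\sigma^2/\epsilon$.

By Lemma 2, the reserved rows estimate each $x_i'$ within $O(\sigma\epsilon^{-1}\sqrt{\log N/M})$. Each non-zero $x_i'$ has magnitude at least $\mu_{\min}e^{-\Gamma'/2}=\sigma\sqrt{C_\epsilon\log N/M}$. For large $C_\epsilon$, thresholding at half this value recovers the support. ∎

### D. Proof of Theorem 4

Fix a small $\delta$, and apply Proposition 1 with $R=1$ and accuracy $\delta$. Under (B), the derivation of (13) applies with $C=J=1$. It gives
$$(1-\delta)V\le\sigma^2+E(\tau),\qquad\tau=\frac{(1-\delta)M}{2(1+\delta)V}.$$
If $E(\tau)>0$, let $t_i$ be the smallest difficulty that is at least $\tau$. Then $E(t_i)=E(\tau)$ and $2t_i(\sigma^2+E(t_i))\ge(1-3\delta)M$. In every case, therefore, $E(\tau)\le E_*((1-3\delta)M)$.

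Taking $\delta=\epsilon/5$ proves the error bound. When $M\ge(1+\epsilon)M_{\rm iid}$, letting $\delta\to0$ slowly proves accuracy. ∎

## V. Conclusion

Under the sparsity and non-degeneracy conditions (A) and (C), the number of measurements needed with independent prior information is $M_{\rm IT}$ to first order. One matrix ensemble, designed without the prior, reaches it with a polynomial-time decoder. With i.i.d. matrices, that decoder is governed by the largest rectangle under the curve $E(t)$, and low-degree estimators cannot improve on it for regular priors.

Our results do not determine the sharp constant when $M$ is of the order of $\overline K$, or the threshold for exact recovery when (D) fails.

## Appendix

### A. Proof of Theorem 5

Put $D=\lfloor Z^{\epsilon/200}\rfloor$. We reveal side information in two rounds. Conditionally on it, each $f_i$ is a sum of functions of at most $D$ unrevealed columns, and we bound the conditional error. The signs of the gains can be absorbed into the columns.

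*Step 1: One non-zero per block.* Cut each group of probability $p$ into cells of size $\lceil p^{-(1-\epsilon/4)}\rceil$, leaving a remainder. Reveal the number of non-zeros in each cell, and call a cell with exactly one a *block*. Reveal $x_i$ and $\mathbf a_i$ for all $i$ outside the blocks, and subtract their contribution from $\mathbf y$.

A non-zero shares its cell with probability at most $2Z^{-\epsilon/4}$, and the remainder is a vanishing fraction of each group. Also $\mathrm{Var}\|\mathbf x_{\mathcal H}\|^2\le Z^{-1+o(1)}E(t)^2$. Hence w.h.p. the blocks carry energy $(1+o(1))E(t)$. Their number, denoted by $K$ in this Appendix, is at least $Z^{1-o(1)}$.

Let block $b$ have size $B_b\ge Z^{3/4}$ and gain $\mu_b$. Its active column $\mathbf c_b$ is at a uniformly random position. With $\mu_0=\sigma$ and $\mathbf c_0=\mathbf n/\sigma$,
$$\mathbf y=\sum_{b=0}^K\mu_b\mathbf c_b,\qquad V:=\sum_{b=0}^K\mu_b^2,\qquad\frac{M\mu_b^2}V\le(2-\epsilon)\log B_b\quad(b\ge1).\tag{15}$$
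Extra rows can be ignored by the estimator, so we may increase $M$ until $M\ge V/\max_{b\ge1}\mu_b^2$. This preserves (15) and ensures $K\le MZ^{o(1)}$.

*Step 2: Gaussian side information.* Fix a small $v=v(\epsilon)\in(0,1/2)$. Let $\mathbf e=\mathbf y/\|\mathbf y\|$ and $\Sigma=\mathbf I-(1-v)\mathbf e\mathbf e^T$. Reveal $\mathbf y$ and
$$z_b=\langle\mathbf c_b,\mathbf e\rangle+\eta_b,\qquad0\le b\le K,$$
where the $\eta_b$ are independent $\mathrm N(0,v/(1-v))$ variables. Call a block *bad* if $z_b^2>(2-\epsilon/2)\log B_b$. Reveal the bad blocks entirely, including their active positions.

Let $\sum'$ run over $0$ and the good blocks, and put
$$V'=\sum\nolimits'\mu_b^2,\qquad\mathbf y'=\sum\nolimits'\mu_b\mathbf c_b,\qquad\alpha_b=\mu_b/\sqrt{V'}.$$
The unrevealed $\mathbf c_b$ are distributed as independent $\mathrm N((1-v)z_b\mathbf e,\Sigma)$ vectors conditioned on the value of $\mathbf y'$. They are therefore jointly Gaussian, with covariances $(\mathbf 1\{b=b'\}-\alpha_b\alpha_{b'})\Sigma$ and means
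$$\mathbf m_b=(1-v)z_b\mathbf e+\frac{\mu_b}{V'}\boldsymbol\vartheta,\qquad\boldsymbol\vartheta=\Sigma\mathbf y'-(1-v)\Bigl(\sum\nolimits'\mu_b\eta_b\Bigr)\mathbf e.$$
The active positions remain independent and uniform, and the inactive columns remain independent standard Gaussian vectors.

W.h.p. $\|\mathbf y\|^2\le(1+o(1))MV$. Given $\mathbf y$, the variable $z_b$ is Gaussian with mean $\mu_b\|\mathbf y\|/V$ and variance at most $2$. By (15) and Markov's inequality, the bad blocks w.h.p. hold at most a fraction $Z^{-c}$ of the block energy, for some $c=c(\epsilon)>0$. Call their energy $V_{\rm bad}$.

We next bound $\boldsymbol\vartheta$, using three observations.

- The part of $\sum_{\rm bad}\mu_b\mathbf c_b$ orthogonal to $\mathbf e$ has conditional mean square at most $MV_{\rm bad}$. This is because the orthogonal components are centered and independent of the $z_b$, given $\mathbf y$.
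- By Cauchy–Schwarz, its component along $\mathbf e$ and the sum $\sum_{\rm bad}\mu_b\eta_b$ are both $O(\sqrt{V_{\rm bad}(K+M)})$ in probability.
- The sum $\sum_{b=0}^K\mu_b\eta_b$ is $O(\sqrt V)$ in probability.

All of these are $o(\sqrt{MV})$. Since $\Sigma\mathbf y=v\mathbf y$, we get $\|\boldsymbol\vartheta\|\le2v\sqrt{MV}$ w.h.p. It follows that $\|\mathbf m_b-(1-v)z_b\mathbf e\|\le5v\sqrt{\log B_b}$ for every good block.

Let $\nu=\mathrm N(\mathbf 0,\mathbf I)$, and let $\ell_b$ be the density of $\mathrm N(\mathbf m_b,\Sigma)$ with respect to $\nu$. Write $\mathbf m_b^\perp$ for the part of $\mathbf m_b$ orthogonal to $\mathbf e$. For $v$ small enough and $Z$ large,
$$\chi_b:=\int\ell_b^2\,d\nu=\frac1{\sqrt{v(2-v)}}\exp\Bigl(\frac{\langle\mathbf m_b,\mathbf e\rangle^2}{2-v}+\|\mathbf m_b^\perp\|^2\Bigr)\le B_b^{1-\epsilon/8}.\tag{16}$$
With $\alpha$ the largest $\alpha_b$ over good blocks, we also have
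$$\|\mathbf m_b\|^2\le Z^{o(1)},\qquad\alpha^2\le Z^{o(1)}/K,\qquad M\alpha^2\le Z^{o(1)}.\tag{17}$$
From now on, fix side information with these properties and consider only good blocks. A column index inherits $\mathbf m,\alpha,\ell,\chi$ and $B$ from its block.

*Step 3: A dual certificate.* Let $|W|\le D$. If $W$ meets each block at most once, let $r_W$ be the joint density of the corresponding active columns with respect to $\nu^W$. Otherwise put $r_W=0$. Set $r_\emptyset=1$, and define
$$\kappa_T=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{W\in\mathcal P}r_W,\tag{18}$$
where $\mathcal P$ runs over the partitions of $T$. The moment–cumulant identity gives
$$\sum_{T:\,j\in T\subseteq U}\kappa_T\,r_{U\setminus T}=r_U\qquad(j\in U).\tag{19}$$

Let $(n)_k$ denote the falling factorial, and put
$$\pi(T)=\prod_b(B_b-1)_{|T\cap b|},\qquad\pi'(U)=\prod_b(B_b)_{|U\cap b|}.$$
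If $T\subseteq U$ and $U\setminus T$ meets each block at most once, then the inactive part of $U$ equals $T$ with probability $\pi(T)/\pi'(U)$.

Call a function of columns *degenerate* if it has $\nu$-mean zero in each argument. Let $\bar\kappa_T$ be the orthogonal projection of $\kappa_T$ onto such functions. Draw independent vectors $\mathbf d_i\sim\nu$ for all positions, and use them as the inactive columns. For $j$ in block $b$, define
$$h_j=\frac1{B_b}+\sum_{1\le|T|\le D}\Bigl(\mathbf 1\{j\in T\}-\frac{|T\cap b|}{B_b}\Bigr)\frac{\bar\kappa_T(\mathbf d_T)}{\pi(T)}.$$
Step 4 shows that each $\kappa_T$ is square-integrable.

Let $\phi$ be a bounded degenerate function of the columns in $U$, where $|U|\le D$. The term of $h_j$ indexed by $T$ contributes to $\mathbb E[\phi h_j]$ only when $T$ is exactly the inactive part of $U$. Since $\phi$ is degenerate, the bar may be dropped in the resulting integral. Then (19) gives
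$$\mathbb E[\phi h_j]=\frac1{\pi'(U)}\Bigl(\mathbf 1\{j\in U\}+\frac{1-|U\cap b|}{B_b}\Bigr)\int\phi\,r_U\,d\nu^U=\mathbb E[\phi s_j].$$
The last equality holds because only the event that all of $U$ is active contributes to $\mathbb E[\phi s_j]$.

By the Hoeffding decomposition and truncation, $\mathbb E[fh_j]=\mathbb E[fs_j]$ for every $f$ of column degree $D$. Completing the square gives
$$\mathbb E(f-s_j)^2\ge1/B_b-\mathbb Eh_j^2.$$
The terms of $h_j$ are orthogonal, so
$$\sum_{j\in b}\mathbb Eh_j^2\le\frac1{B_b}+\sum_{1\le|T|\le D}|T\cap b|\,\frac{\|\kappa_T\|_{L^2(\nu)}^2}{\pi(T)^2}.\tag{20}$$
It remains to show that this is $o(1)$, uniformly in $b$.

*Step 4: Bounding the cumulants.* Put $\varrho=\sqrt K/D^2>1$. If $T$ has $k\le D$ elements and meets $n$ blocks, we claim that
$$\|\kappa_T\|^2_{L^2(\nu)}\le(2k)^{2k}\varrho^{-2(n-1)}\prod_{i\in T}\chi_i.\tag{21}$$

Let $\gamma_W=\sum_{i\in W}\alpha_i^2$ and $\Xi_W=\sum_{i\in W}\alpha_i\Sigma^{-1/2}(\mathbf a_i-\mathbf m_i)$. For complex $\tau$ with $|\tau|\le\varrho$, define
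$$\Lambda_W(\tau)=-\frac M2\log(1-\tau\gamma_W)-\frac{\tau\|\Xi_W\|^2}{2(1-\tau\gamma_W)}.$$
Let $Q_W(\tau)=e^{\Lambda_W(\tau)}$ if $W$ meets each block at most once, and $Q_W=0$ otherwise. The covariance in Step 2 gives $r_W=Q_W(1)\prod_{i\in W}\ell_i$.

Let $q_T(\tau)$ be the expression (18) with $Q_W(\tau)$ in place of $r_W$. Then
$$\|\kappa_T\|^2=\mathbb E^*|q_T(1)|^2\prod_{i\in T}\chi_i,$$
where under $\mathbb E^*$ the columns are independent with $\nu$-densities $\ell_i^2/\chi_i$.

We first bound $q_T$ on the disc. Under $\mathbb E^*$, the vector $\Xi_W/\sqrt{\gamma_W}$ is Gaussian with covariance $(2\mathbf I-\Sigma)^{-1}$, which has all eigenvalues equal to one except for one in $[1/2,1]$. Its mean $\mathbf m'$ satisfies $\|\mathbf m'\|^2\le\sum_{i\in W}\|\mathbf m_i\|^2\le DZ^{o(1)}$.

With $\zeta=\tau\gamma_W$, a Gaussian integral gives
$$\log\mathbb E^*\bigl|e^{\Lambda_W(\tau)}\bigr|^2=O\bigl(M|\zeta|^2+|\zeta|(1+\|\mathbf m'\|^2)\bigr),$$
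since the terms $\pm M\,\mathrm{Re}\,\zeta$ cancel. By (17), the right side is at most $Z^{o(1)}(D^{-2}+K^{-1/2})\to0$. So $\mathbb E^*|Q_W(\tau)|^2\le4$.

Factors belonging to disjoint sets are independent, and $T$ has at most $k^k$ ordered partitions. Hence
$$\mathbb E^*|q_T(\tau)|^2\le(2k)^{2k}\qquad(|\tau|\le\varrho).\tag{22}$$

Next we show that $q_T$ vanishes to order at least $n-1$ at the origin. The coefficient of $\tau^j$ in $\Lambda_W$ is a polynomial of degree at most $j+1$ in the indicators $\mathbf 1\{i\in W\}$. Möbius inversion therefore gives $\Lambda_W=\sum_{\emptyset\ne F\subseteq W}\lambda_F$ with $\lambda_F=O(\tau^{|F|-1})$. Thus
$$Q_W=\prod_{i\in W}e^{\lambda_{\{i\}}}\prod_{F\subseteq W,\ |F|\ge2}(1+\varphi_F),$$
where $\varphi_F=-1$ for a pair within one block, and $\varphi_F=e^{\lambda_F}-1$ otherwise.

Expanding the product, $q_T$ equals $\prod_{i\in T}e^{\lambda_{\{i\}}}$ times the sum of $\prod_F\varphi_F$ over connected hypergraphs on $T$. The edges other than within-block pairs must connect $n$ blocks, so they satisfy $\sum(|F|-1)\ge n-1$. This proves the order of vanishing.

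The function $|q_T(\tau)/\tau^{n-1}|^2$ is therefore subharmonic on the disc. Bound its value at $1$ by its Poisson integral over $|\tau|=\varrho$, take expectations, and use (22). This proves (21).

*Step 5: Summation.* Since $D\le B_b/2$ for every block, $\pi(T)\ge\prod_{i\in T}(B_i/2)$. There are at most $K^{n-1}$ choices of $n$ blocks that include $b$, and $K\varrho^{-2}=D^4$.

For each such choice, (16) bounds the sum of $\prod_{i\in T}4\chi_i/B_i^2$ over sets $T$ of size $k$ by $(4DZ^{-3\epsilon/32})^k$. Using $n\le k\le D$ and $|T\cap b|\le D$, the sum in (20) is at most
$$\sum_{k\ge1}\bigl(16D^7Z^{-3\epsilon/32}\bigr)^k=o(1).$$
Every good block thus contributes conditional squared error at least $(1-o(1))\mu_b^2$. W.h.p. these blocks carry energy $(1-o(1))E(t)$. Averaging over the side information proves the theorem. ∎
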